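# Folding the Gates: a Short Convergence Proof for Stochastic Hier-Prox

Claude

*Autonomous unpublished manuscript*

## Abstract

Despite its discontinuous proximal map, stochastic LassoNet training converges linearly to a "noise + sign" neighborhood under a proximal Polyak–Łojasiewicz (PL) condition. This is the main convergence theorem of the LassoFlexNet paper of Lui, Chi, Basu and Cao. We prove it from one midpoint inequality, obtained by replacing the feature gates with their absolute values. The proof needs no branch operators, nonexpansiveness theorem or jump estimate. Under the same hypotheses, it gives the same rate and sign term with a smaller noise constant. It also covers their convex relaxation, and shows that sign flips can be charged to the rate instead of appearing as an additive error.

## 1 Introduction

Although proximal SGD is well understood for convex penalties, LassoNet [2] falls outside that theory. Its constraint ties first-layer weights to the absolute value of a gate, so its proximal map, Hier-Prox, can jump when a gate changes sign. Lui et al. [1, Appendix E] establish convergence in three stages: (1) they split the map into nonexpansive branches, (2) they bound the jumps between branches, and (3) they deduce a lower bound on the length of a noisy step.

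We show that the regularity of the map need not be studied. The penalty does not depend on the signs of the gates, and it is convex where all gates are nonnegative. It therefore suffices to *fold* the noisy and noiseless updates into that region and test the proximal objective at their midpoint. This gives:

1. **A Short Proof at Full Strength**: Theorem A.2 contains the theorem "Linear convergence to a 'noise + sign' neighborhood" of [1]. Its proof uses one elementary lemma and no outside result on proximal maps.
2. **Sign Flips as a Slowdown**: If the flip probability stays bounded away from one, the same calculation gives linear convergence to a noise neighborhood without bounded iterates or margins (Corollary A.3).
3. **One Argument for Both Penalties**: Omitting the fold proves the convex-relaxation theorem of [1], for a wider range of step sizes (Corollary B.1).

## 2 Related Work

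**Hierarchical Proximal Training.** Lemhadri et al. [2] introduced Hier-Prox and showed that it solves its nonconvex subproblem exactly. The only earlier proof we know of the present theorem is that of [1]. From it we keep the Lyapunov function, the observation that the proximal step respects signs, and the Chebyshev bound on flips. We depart from it in two places (Table 1):

- **Comparison point**: We compare the noisy update with the noiseless one, where [1] uses the current iterate. The distance between the folded updates then appears with a favorable sign and never has to be bounded above.
- **Boundedness**: The jump estimate of [1] uses a norm bound on the noiseless update, although the hypothesis bounds only actual iterates. Our argument needs only the stated hypothesis.

The results of [1] on piecewise linear encodings are independent of this theorem and are not treated here.

**Stochastic Proximal Methods.** For convex penalties, comparison with the noiseless update through a three-point inequality is used by Reddi et al. [3] and Li and Li [4], and we borrow this idea. The PL condition below has the gradient-mapping form of [4], a variant of that in [5]. Xu et al. [6] allow nonconvex penalties and prove approximate stationarity. The convex descent estimate does not carry over to Hier-Prox unchanged (Remark A.4).

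**Sign-Symmetric Penalties.** Separating signs from magnitudes is an established way to compute projections and proximal maps [7, 8, 9]. Lemma A.1 combines this reduction with the midpoint form of the three-point inequality.

*Table 1: Ingredients of the two proofs.*

| Task | Lui et al. [1] | This paper |
|---|---|---|
| Handle the constraint | Branch problems, uniqueness, branch selection, product maps | Absolute values of the gates |
| Relate the two updates | Firm nonexpansiveness, jump estimate, step-length lower bound | One midpoint and the triangle inequality |
| Bound the flip probability | Chebyshev | Chebyshev |

## 3 Design Principles for the Proof

Let $y$ be the current iterate, $p$ the noisy update and $\bar p$ the noiseless update. Let $\ell$ be the proximal model at $y$ of the Lyapunov function $F$. Since $\ell(y)=F(y)$,

$$
F(p)-F(y)=\underbrace{F(p)-\ell(p)}_{\text{Model Error}}+\underbrace{\ell(p)-\ell(\bar p)}_{\text{Sampling Error}}+\underbrace{\ell(\bar p)-\ell(y)}_{\text{Exact Step}} .
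$$

- **Model Error**: Smoothness contributes a negative multiple of $\|p-y\|^2$.
- **Sampling Error**: The midpoint test contributes a noise term and a negative multiple of the squared distance between the folds of $p$ and $\bar p$.
- **Exact Step**: This term is nonpositive because $\bar p$ minimizes $\ell$.

If no gate flips, the two distances add up to at least $\|y-\bar p\|$. This is the quantity that the PL condition bounds from below.

## 4 Theoretical Analysis of Training Stability

Write $\Delta_t$ for the expected gap in $F$, $\eta$ for the step size and $\sigma^2$ for the gradient variance bound. Formal statements and complete proofs are in Appendices A and B.

**Proposition 4.1 (Hard Constraint (Informal)).** *Suppose the iterates have norm at most $R$ and the conditional flip probability is at most $\bar q$. Under smoothness and proximal-PL, there is a $\rho<1$ with*

$$
\Delta_t\le\rho^t\Delta_0+\frac1{1-\rho}\left(\frac{\eta^2\sigma^2}{1-\eta L}+(1-\eta L)R^2\bar q\right).
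$$

*With a uniform margin on the gates, one can take $\bar q=O(\eta^2)$.*

**Proposition 4.2 (Convex Relaxation (Informal)).** *For a convex penalty, the same bound holds with the flip term deleted.*

## 5 Conclusion

Two properties of the hierarchical penalty suffice for the convergence theorem: it is even in each gate, and it is convex where the gates are nonnegative. A single midpoint comparison turns them into a descent inequality, from which all the bounds follow.

## A Appendix: Hier-Prox Convergence from One Midpoint

### A.1 Setup and assumptions

Points are pairs $x=(\theta,W)\in\mathbb R^d\times\mathbb R^{d\times K}$, with the Euclidean norm. The *gates* of $x$ are $x_j:=\theta_j$, and the index $j$ always runs over $1,\dots,d$. For $\lambda\ge0$ and $M>0$, put

$$
\Omega(x)=\begin{cases}\lambda\|\theta\|_1&\text{if }\|W_{j,\cdot}\|_\infty\le M|\theta_j|\text{ for all }j,\\ +\infty&\text{otherwise,}\end{cases}
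\qquad H_z(x)=\Omega(x)+\tfrac12\|x-z\|^2 .
$$

Call $x$ *feasible* if $\Omega(x)<\infty$. Let $\Psi(z)$ be a minimizer of $H_z$, with any measurable rule for ties. Given a differentiable loss $f$, stochastic gradients $g_t$ and a step size $\eta>0$, define

$$
y_{t+1}=\Psi(y_t-\eta g_t),\qquad F=\eta f+\Omega,\qquad G(y)=y-\Psi\big(y-\eta\nabla f(y)\big).
$$

Write $\xi_t=g_t-\nabla f(y_t)$. The hypotheses of [1] give the following, almost surely for all $t$ and $j$.

- **(A1) Bounded iterates.** $\|y_t\|\le R$.
- **(A2) Unbiased noise.** $\mathbb E[\xi_t\mid y_t]=0$ and $\mathbb E[\|\xi_t\|^2\mid y_t]\le\sigma^2$.
- **(A3) Gate variances.** $\mathbb E[(\xi_t)_j^2\mid y_t]\le\nu_{j,t}^2$.
- **(A4) Smoothness.** $f(y_{t+1})\le f(y_t)+\langle\nabla f(y_t),y_{t+1}-y_t\rangle+\frac L2\|y_{t+1}-y_t\|^2$, with $L\ge0$.
- **(A5) Proximal-PL.** $\frac12\|G(y_t)\|^2\ge\mu\,(F(y_t)-F^\star)$, with $\mu>0$ and $F^\star\in\mathbb R$.
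- **(A6) Margin.** $|(y_t-\eta\nabla f(y_t))_j|\ge m_j>0$.

Set

$$
a=1-\eta L,\qquad \rho=1-\frac{a\mu}4,\qquad \Delta_t=\mathbb E[F(y_t)-F^\star].
$$

As in the statement in [1], we take $\rho\in(0,1)$, so $0<a\le1$. (At $\eta L=1$ the constants of [1] are undefined.)

### A.2 Geometry of Hier-Prox: folding the gates

The *fold* $[x]$ is obtained from $x$ by replacing every gate with its absolute value. Folding preserves both $\Omega$ and the norm.

**Lemma A.1 (Folded midpoint inequality).** *If $p$ minimizes $H_z$, then $p_jz_j\ge0$ for all $j$, and for every feasible $x$,*

$$
H_z(p)+\tfrac14\big\|[p]-[x]\big\|^2\le H_z(x). \tag{1}
$$

*Proof.* Negating gate $j$ of a feasible point $x$ changes $H_z(x)$ by $2x_jz_j$. Minimality of $p$ thus gives $p_jz_j\ge0$.

Negating gate $j$ of $z$, $p$ and $x$ together affects neither the hypothesis nor (1). We may therefore assume $z_j,p_j\ge0$ for all $j$. Then $[p]=p$ and $H_z([x])\le H_z(x)$. Where the gates are nonnegative, $\Omega$ is a linear function restricted to a polyhedron, hence convex. Minimality and the parallelogram law give

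$$
H_z(p)\le H_z\Big(\frac{p+[x]}2\Big)\le\tfrac12H_z(p)+\tfrac12H_z(x)-\tfrac18\big\|p-[x]\big\|^2,
$$

which rearranges to (1). ∎

### A.3 Main theorem

**Theorem A.2 (Linear convergence with noise and sign terms).** *Under (A1)–(A6), for all $t\ge0$,*

$$
\Delta_t\le\rho^t\Delta_0+\frac1{1-\rho}\left(\frac{\eta^2\sigma^2}{a}+aR^2\eta^2\sum_{j=1}^d\frac{\sup_k\nu_{j,k}^2}{m_j^2}\right).
$$

The bound in [1] has the same $\rho$ and the same sign coefficient $C_{\rm sign}J^2=\frac a4(2R)^2=aR^2$. Its noise coefficient is $C_{\rm noise}=\frac1a+\frac a4$, so it follows from this one.

*Proof.* We may assume $y_0$ is almost surely feasible, since otherwise $\Delta_0=+\infty$. By (A1), each $F(y_t)$ is then bounded. Fix $t$ and write

$$
y=y_t,\qquad e=\eta\xi_t,\qquad \bar z=y-\eta\nabla f(y),\qquad z=\bar z-e,
$$

$$
p=\Psi(z)=y_{t+1},\qquad \bar p=\Psi(\bar z),\qquad s=\|p-y\|,\qquad r=\big\|[p]-[\bar p]\big\|.
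$$

Abbreviate $G=G(y)=y-\bar p$. Let $B$ be the *flip event* that $p_j\bar p_j<0$ for some $j$, and let $q_t=\mathbb P(B\mid y)$.

**Step 1 (Descent).** The model

$$
\ell(x)=\eta f(y)+\eta\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|^2+\Omega(x)
$$

differs from $H_{\bar z}$ by a constant, so $\ell(\bar p)\le\ell(y)=F(y)$. Likewise, $\ell+\langle e,\cdot\rangle$ differs from $H_z$ by a constant. Apply (A4), and then (1) with $x=\bar p$:

$$
F(p)\le\ell(p)-\tfrac a2s^2\le F(y)+\langle e,\bar p-p\rangle-\tfrac14r^2-\tfrac a2s^2 .
$$

By Young's inequality,

$$
\langle e,\bar p-p\rangle=-\langle e,G\rangle+\langle e,y-p\rangle\le-\langle e,G\rangle+\tfrac1a\|e\|^2+\tfrac a4s^2 .
$$

Since $G$ is a function of $y$, the term $\langle e,G\rangle$ has conditional mean zero. Thus (A2) and $a\le1$ give

$$
\mathbb E[F(p)\mid y]\le F(y)+\frac{\eta^2\sigma^2}a-\frac a4\,\mathbb E[r^2+s^2\mid y]. \tag{2}
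$$

**Step 2 (Contraction).** Outside $B$ we have $r=\|p-\bar p\|$, so $\|G\|\le r+s$. On $B$ we use instead

$$
\|G\|\le\|y\|+\big\|[\bar p]\big\|\le\|y\|+\big\|[p]\big\|+r\le2R+r .
$$

In both cases,

$$
\tfrac12\|G\|^2\le r^2+s^2+4R^2\,\mathbf 1_B .
$$

Substituting into (2) and applying (A5) yields

$$
\mathbb E[F(p)\mid y]-F^\star\le\rho\,\big(F(y)-F^\star\big)+\frac{\eta^2\sigma^2}a+aR^2q_t . \tag{3}
$$

**Step 3 (Flip probability).** Lemma A.1 gives $p_jz_j\ge0$ and $\bar p_j\bar z_j\ge0$. If $p_j\bar p_j<0$, it follows that $z_j\bar z_j\le0$, and so $|e_j|\ge|\bar z_j|\ge m_j$ by (A6). Hence $\mathbf 1_B\le\sum_je_j^2/m_j^2$, and (A3) gives

$$
q_t\le\eta^2\sum_j\frac{\nu_{j,t}^2}{m_j^2}.
$$

Insert this into (3), take expectations, and iterate using $\sum_{k<t}\rho^k\le1/(1-\rho)$. ∎

### A.4 Interpretations

Inequality (3) uses neither (A3) nor (A6), and it contains the one-step "master recursion" of [1]. Indeed, under their tie rule $\operatorname{sign}(0)=+1$, the event $B$ forces $z$ and $\bar z$ to have different sign patterns. So $q_t$ is at most their branch-switch probability.

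Alternatively, one can forgo the progress of each step on which a flip occurs.

**Corollary A.3 (Flips as a slowdown).** *Assume (A2), (A4) and (A5), and let $F(y_0)$ be integrable. Suppose $q_t\le\bar q<1$ almost surely for all $t$, and put $\gamma=(1-\bar q)(1-\rho)$. Then*

$$
\Delta_t\le(1-\gamma)^t\Delta_0+\frac{\eta^2\sigma^2}{a\gamma}.
$$

*Proof.* From $H_z(p)\le H_z(y)$ and (A4),

$$
F(p)\le F(y)+\|e\|s-\tfrac a2s^2\le F(y)+\tfrac1{2a}\|e\|^2 .
$$

By induction, each $F(y_t)$ has an integrable positive part. This replaces the only use of (A1) before (2), so (2) still holds. The first case of Step 2 gives $r^2+s^2\ge\frac12\|G\|^2\mathbf 1_{B^c}$, whose conditional mean is at least $\frac12(1-\bar q)\|G\|^2$. Now (2) and (A5) give $\Delta_{t+1}\le(1-\gamma)\Delta_t+\eta^2\sigma^2/a$. Iterate. ∎

**Remark A.4 (A negative result).** Flips cannot be left out of the descent estimate. Take $d=K=M=1$, $y=(1,1)$, a small $\varepsilon>0$ and $u=2+\lambda-\varepsilon^2$. Direct minimization gives, for $0<|v|\le1$,

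$$
\Psi(v,u)=\big(b\operatorname{sign}v,\ b\big),\qquad b=1+\tfrac12(|v|-\varepsilon^2).
$$

Choose $f$ linear with $\bar z=(-\varepsilon^2,u)$. Let $z=(\varepsilon^2,u)$ with probability $1-\varepsilon$, and $z=(\varepsilon^2-2\varepsilon,u)$ otherwise. The noise is unbiased, $\|G\|=2$, and $p=y$ with probability $1-\varepsilon$. As $\varepsilon\to0$, both $\mathbb E\|e\|^2$ and $\mathbb EF(p)-F(y)$ tend to zero. Hence no constants $c>0$ and $C$ independent of the margin can ensure $\mathbb EF(p)\le F(y)-c\|G\|^2+C\,\mathbb E\|e\|^2$.

## B Appendix: Convergence of the Convex Relaxation

Lui et al. also study a convex sparse-group penalty in the coordinates $(\theta,W/M)$. For $\eta\le1/(2L)$ they prove the recursion below with noise coefficient $\frac1a+\frac a4$.

**Corollary B.1 (Noise-only recursion).** *Replace $\Omega$ by any proper closed convex function. Assume $\eta L<1$, (A2), (A4), and (A5) with $F^\star=\inf F$. Then*

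$$
\Delta_{t+1}\le\rho\,\Delta_t+\frac{\eta^2\sigma^2}a .
$$

*Proof.* All gaps are nonnegative, and we may assume $\Delta_t<\infty$. Testing $H_z$ at $(p+x)/2$ gives (1) with the folds removed. Step 1 therefore gives (2) with $r=\|p-\bar p\|$. Now $r^2+s^2\ge\frac12\|G\|^2$ always holds. Apply (A5) and take expectations. ∎
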